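# The Critical Growth Rate for Generalized Bi-quasi-variational Inequalities

Claude

*Autonomous unpublished manuscript*

Let $X$ be a convex body in $\mathbb R^n$, let $S:X\to2^X$ be continuous with closed convex values, let $T$ be upper semi-continuous with compact values, and let $M$ be monotone and lower semi-continuous along line segments. Suppose that $M$ is bounded by $\omega(\operatorname{dist}(x,\partial X))$ in the interior of $X$, where $\omega$ is positive and non-increasing. We show that the generalized bi-quasi-variational inequality for $(S,M,T)$ has a solution if $\int_0^1\sqrt{\omega(r)/r}\,dr<\infty$. For every $\omega$ for which this integral diverges, we construct such a problem without solutions on a circular cylinder in $\mathbb R^3$. The operator can be taken strongly monotone and cyclically monotone of any prescribed finite order. For fully cyclically monotone operators the exact condition is instead $\int_0^1\omega(r)\,dr<\infty$. The existence theorem is proved in locally convex spaces, under a uniformity condition on $S$ that is automatic in finite dimensions, and it contains the second main theorem of Shih and Tan.

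## 1. INTRODUCTION

We write $2^Y$ for the collection of non-empty subsets of a set $Y$. Let $E,F$ be real or complex vector spaces with a bilinear pairing $\langle\ ,\ \rangle$ on $F\times E$. Let $X\subset E$, $S:X\to2^X$, and $M,T:X\to2^F$. Following Shih and Tan [15], we say that $\hat y$ solves the *generalized bi-quasi-variational inequality* (GBQVI) for $(S,M,T)$ if $\hat y\in S(\hat y)$ and

$$\inf_{w\in T(\hat y)}\operatorname{Re}\langle f-w,\hat y-x\rangle\le0\tag{1}$$

for all $x\in S(\hat y)$ and $f\in M(\hat y)$. If (1) is required for $f\in M(x)$ instead, we speak of a *Minty solution*.

Two existence theorems for monotone $M$ on a compact convex set are proved in [15], extending the case $T\equiv0$ treated in [14]. The first asks for lower semi-continuity of $M$ only along line segments, but assumes that the set $\Sigma$ of points violating the Minty inequalities is open. The second drops this assumption for continuous $S$, at the price of full lower semi-continuity of $M$. We ask how much of that price has to be paid.

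The closest other results known to us are of the following kinds.

(i) Chan and Pang [4] treat upper semi-continuous compact-valued operators in $\mathbb R^n$. Kanzow and Steck [11, Theorem 4.4] treat bounded Brezis pseudomonotone operators with weakly Mosco-continuous constraints in Banach spaces. In both cases the operator is bounded on $X$.

(ii) Aussel, Cotrina, and Iusem [3, Theorem 4.5] need very little continuity of the operator, but require each $S(y)$ to have interior points.

(iii) Aussel and Cotrina [2, Proposition 3.5] and Cotrina, Hantoute, and Svensson [6, Theorem 4.1] allow generalized monotonicity. They assume a joint limit or semi-continuity property of the inequalities, which takes the place of the openness of $\Sigma$.

Extensions of [15] to wider classes of operators and to non-compact sets may be found in [5].

Here we allow $M$ to be unbounded and discontinuous and the sets $S(y)$ to have empty interior, and we assume nothing about $\Sigma$. We determine exactly which bounds on the growth of $M$, in terms of the distance $r$ to the boundary, guarantee a solution on all convex bodies. On the scale $r^{-1}(\log(1/r))^{-\lambda}$, the answer is $\lambda>2$ for monotone operators and $\lambda>1$ for cyclically monotone operators. Cyclic monotonicity of any finite order leaves the answer at $\lambda>2$.

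## 2. TWO MAIN THEOREMS

A multi-valued map is *continuous* if it is both upper and lower semi-continuous. Lower semi-continuity of $M$ *along line segments* refers to the weak topology $\sigma\langle F,E\rangle$. For an integer $\nu\ge2$, the map $M$ is *$\nu$-cyclically monotone* if

$$\sum_{i=1}^{\nu}\operatorname{Re}\langle f_i,x_i-x_{i+1}\rangle\ge0\qquad\text{whenever } f_i\in M(x_i),\quad x_{\nu+1}=x_1 .$$

It is *monotone* if this holds for $\nu=2$, and *cyclically monotone* if it holds for every $\nu$. These classes are distinct (Asplund [1]). Gradients of convex functions belong to all of them.

A *weight* is a non-increasing function $\omega:(0,\infty)\to(0,\infty)$. Put

$$I(\omega):=\int_0^1\sqrt{\frac{\omega(r)}r}\,dr,\qquad I_0(\omega):=\int_0^1\omega(r)\,dr .$$

Given a compact convex set $X$, a point $q\in X$, and $M:X\to2^F$, define, for $0<r\le1$,

$$X_r:=q+(1-r)(X-q),\qquad \|f\|:=\sup_{x,y\in X}\operatorname{Re}\langle f,x-y\rangle,$$

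$$p_r(x,y):=\sup_{f\in M(X_r)}|\operatorname{Re}\langle f,x-y\rangle| .$$

**THEOREM 1.** *Let $X$ be a compact convex subset of a locally convex Hausdorff space $E$, let $q\in X$, and let $\omega$ be a weight. Let $F$ carry a topology for which the pairing is continuous on compact subsets of $F\times X$. Assume the following.*

(a) *$S:X\to2^X$ is upper semi-continuous with closed convex values. Given $y\in X$, $x\in S(y)$, a neighborhood $U$ of $x$, $r\in(0,1]$, and $\varepsilon>0$, for all $y'$ near $y$ there is $x'\in S(y')\cap U$ with $p_r(x,x')<\varepsilon$.*

(b) *$M:X\to2^F$ is monotone, and $\|f\|\le\omega(r)$ for all $f\in M(X_r)$ and $0<r\le1$.*

(c) *$T:X\to2^F$ is upper semi-continuous with compact values.*

(d) *Either $I(\omega)<\infty$, or $M$ is cyclically monotone and $I_0(\omega)<\infty$.*

*Then $(S,M,T)$ has a Minty solution. If $M$ is also lower semi-continuous along line segments, this point solves the GBQVI.*

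If each $M(X_r)$ is equicontinuous on $X$, then (a) says just that $S$ is continuous with closed convex values. When $X$ is finite-dimensional, this equicontinuity follows from (b).

A *convex body* in $\mathbb R^n$ is a compact convex set $X$ with non-empty interior. We write $d(x):=\operatorname{dist}(x,\partial X)$. A *curved ruling* of $X$ consists of points $a_s,b_s\in X$ and affine functions $\ell_s$, all depending continuously on $s\in[0,1]$, such that:

(R1) $a_0\ne b_0$, $|\nabla\ell_s|=1$, $\ell_s\ge0$ on $X$, and $\ell_s(a_s)=\ell_s(b_s)=0$;

(R2) for some positive integer $N$, each $x\in X$ satisfies $\ell_s(x)\ge s^N$ for all sufficiently small $s>0$ (how small may depend on $x$).

For example, the cylinder $\{x_1^2+x_2^2\le1,\ |x_3|\le1\}$ has the curved ruling

$$a_s=(\cos s,\sin s,-1),\quad b_s=(\cos s,\sin s,1),\quad \ell_s(x)=1-x_1\cos s-x_2\sin s .$$

Here $N=3$ works, since either $\ell_0(x)>0$ or $\ell_s(x)=1-\cos s$. More examples are given in Section 7.

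**THEOREM 2.** *Let $X\subset\mathbb R^n$ be a convex body with a curved ruling, let $\nu\ge2$, and let $\omega$ be a weight with $I(\omega)=\infty$. Then there exist a single-valued map $M:X\to\mathbb R^n$, a continuous map $S:X\to2^X$ whose values are closed line segments, and $c>0$ such that*

(i) *$M$ is strongly monotone and $\nu$-cyclically monotone;*

(ii) *on each polytope contained in $X$, $M$ coincides with a $C^\infty$ map on $\mathbb R^n$;*

(iii) *$|M(x)|\le\omega(d(x))$ for all $x\in\operatorname{int}X$;*

(iv) *whenever $y\in S(y)$, some $x\in S(y)$ satisfies both $\langle M(y),y-x\rangle\ge c$ and $\langle M(x),y-x\rangle\ge c$.*

*If $I_0(\omega)=\infty$, then $M$ can be taken cyclically monotone.*

By (ii), $M$ is smooth in the interior and along every line segment of $X$. By (iv), the triple $(S,M,0)$ has neither a solution nor a Minty solution.

## 3. FOUR LEMMAS

For $k\ge0$ put $r_k:=2^{-k}$ and $\delta_k:=\sqrt{r_k\omega(r_k)}$. Over $[r_{k+1},r_k]$, the integral of $\sqrt{\omega(r)/r}$ lies between $\delta_k/2$ and $\delta_{k+1}$, and that of $\omega$ lies between $\delta_k^2/2$ and $\delta_{k+1}^2$. Hence

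$$I(\omega)<\infty\iff\sum\delta_k<\infty,\qquad I_0(\omega)<\infty\iff\sum\delta_k^2<\infty.\tag{2}$$

In particular, $I_0(\omega)=\infty$ implies $I(\omega)=\infty$.

In Lemma 1 and Section 4 we translate so that $q=0$ and abbreviate $\operatorname{Re}\langle f,x\rangle$ to $f(x)$. Thus $|f(x)|\le\|f\|<\infty$ for $x\in X$. The point of the first lemma is that its error term does not depend on $\|f\|$.

**LEMMA 1.** *Assume* (b) *and* (d) *of Theorem 1. There are $m_0$ and numbers $\varepsilon_m\to0$ such that*

$$g(v-u)\le f(v-u)+\varepsilon_m$$

*for all $m\ge m_0$, all $u,v\in X$, all $f\in M(v)$, and all $g\in M((1-r_m)u)$.*

*Proof.* Put $\xi:=v-u$.

*Case 1.* Suppose $I(\omega)<\infty$. Choose $m_0$ with $\sum_{k>m_0}\delta_k\le1/2$, and let $m\ge m_0$. For $k\ge m$ set

$$t_k:=\sum_{m<i\le k}\delta_i,\qquad u_k:=u+t_k\xi\in X,\qquad x_k:=(1-r_k)u_k\in X_{r_k}.$$

Choose $g_k\in M(x_k)$, with $g_m=g$. For $k>m$ we have

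$$x_k-x_{k-1}=(1-r_k)\delta_k\xi+r_ku_{k-1}.$$

Monotonicity and (b) give

$$(1-r_k)\delta_k\,(g_{k-1}-g_k)(\xi)\le r_k(g_k-g_{k-1})(u_{k-1})\le2\delta_k^2 ,$$

so that $(g_{k-1}-g_k)(\xi)\le4\delta_k$. Also $v-x_k=(1-t_k)\xi+r_ku_k$ and $t_k\le1/2$. Monotonicity therefore gives

$$(g_k-f)(\xi)\le2\big(r_k\|f\|+\delta_k^2\big),$$

and the right side tends to $0$. Summing and letting $k\to\infty$ proves the assertion with $\varepsilon_m=4\sum_{k>m}\delta_k$.

*Case 2.* Suppose $M$ is cyclically monotone and $I_0(\omega)<\infty$. Fix $h\in M(u)$. For $l>m$ consider the cycle

$$(1-r_m)u,\ \ (1-r_m)v,\dots,(1-r_l)v,\ \ v,\ \ u,\ \ (1-r_l)u,\dots,(1-r_{m+1})u .$$

Use $g$ at the first point, $f$ at $v$, $h$ at $u$, and arbitrary values of $M$ elsewhere.

In the inequality $\sum f_i(x_{i+1}-x_i)\le0$, the first step contributes $(1-r_m)g(\xi)$ and the step from $v$ contributes $-f(\xi)$. The step from $u$ contributes at least $-r_l\|h\|$. Each remaining step, starting from $(1-r_k)v$ or $(1-r_k)u$, contributes at least $-\delta_k^2$. Since $r_mg(\xi)\le\delta_m^2$, letting $l\to\infty$ proves the assertion with $\varepsilon_m=3\sum_{k\ge m}\delta_k^2$. ∎

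The next lemma supplies the profiles of our counterexamples. Part (a) is a weighted form of the familiar logarithmic cut-off.

**LEMMA 2.** *Let $\omega$ be a weight and let $\theta>0$.*

(a) *If $I(\omega)=\infty$, there is a $C^\infty$ function $A:\mathbb R\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[\theta,\infty)$, such that the convex non-increasing function*

$$G(r):=\int_r^\infty(s-r)A'(s)^2\,ds$$

*satisfies $G(0)\le\theta$ and $|G'(r)|\le\theta\omega(r)$ for $r>0$.*

(b) *If $I_0(\omega)=\infty$, there is a $C^\infty$ convex non-increasing function $H$ on $\mathbb R$ with $H(0)=1$, $H=0$ on $[\theta,\infty)$, and $|H'(r)|\le\theta\omega(r)$ for $r>0$.*

*Proof.* Put $\Delta_0:=\omega(1)$ and $\Delta_k:=\omega(r_k)-\omega(r_{k-1})\ge0$ for $k\ge1$. Then

$$\sum_{k:\ r_k>r}\Delta_k\le\omega(r)\qquad(r>0).\tag{3}$$

Choose $C^\infty$ functions $\beta_k$ supported in $(r_{k+1},r_k)$, with $0\le\beta_k\le4/r_k$ and $\int\beta_k=1$. Then $\int\beta_k^2\le4/r_k$.

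(a) We have

$$\sum_m\delta_m\le\sum_m\sum_{k\le m}\sqrt{r_m\Delta_k}\le4\sum_k\sqrt{r_k\Delta_k},$$

so the last series diverges by (2). We can therefore choose finitely many numbers $c_k\ge0$, with indices satisfying $r_k\le\theta$, such that

$$\sum c_k=1,\qquad c_k\le\min\Big\{\frac\theta4,\ \frac12\sqrt{\theta r_k\Delta_k}\Big\}.$$

Let $A(r):=\sum c_k\int_r^\infty\beta_k$. The $\beta_k$ have disjoint supports, so $G(0)\le4\sum c_k^2\le\theta$. By (3),

$$|G'(r)|=\int_r^\infty A'(s)^2\,ds\le\sum_{k:\ r_k>r}\frac{4c_k^2}{r_k}\le\theta\omega(r).$$

(b) Now $2\sum r_k\Delta_k=\sum\delta_m^2=\infty$, and $\int s\beta_k(s)\,ds\ge r_k/2$. So there are finitely many $c_k\in[0,\theta\Delta_k]$, with indices satisfying $r_k\le\theta$, for which

$$H(r):=\sum c_k\int_r^\infty(s-r)\beta_k(s)\,ds$$

has $H(0)=1$. By (3), $|H'(r)|\le\sum_{r_k>r}c_k\le\theta\omega(r)$. ∎

**LEMMA 3.** *Let $A,G$ be smooth functions on $\mathbb R$ with $G''=(A')^2$. For real numbers $t_1,\dots,t_\nu$ and $t_{\nu+1}=t_1$,*

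$$\sum_{i=1}^\nu G'(t_i)(t_i-t_{i+1})\ge\frac1\nu\max_{i,j}|A(t_i)-A(t_j)|^2 .$$

*Proof.* Add the vanishing sum $\sum(G(t_{i+1})-G(t_i))$ to the left side. By Taylor's formula, the $i$th term becomes the integral of $|t_{i+1}-s|\,A'(s)^2$ over the interval between $t_i$ and $t_{i+1}$.

Let $\alpha<\beta$ be consecutive elements of the set $\{t_1,\dots,t_\nu\}$. Some step of the cycle crosses $(\alpha,\beta)$ upward and another crosses it downward. On $(\alpha,\beta)$, the factors $|t_{i+1}-s|$ of these two steps add up to at least $\beta-\alpha$. This interval thus contributes at least

$$(\beta-\alpha)\int_\alpha^\beta A'(s)^2\,ds\ge|A(\beta)-A(\alpha)|^2 .$$

There are fewer than $\nu$ such intervals, and the Cauchy–Schwarz inequality finishes the proof. ∎

**LEMMA 4.** *Let $\tau$ be an affine function on $\mathbb R^n$. For $0\le s\le s_0$ and $|t|\le1$, let $z(s,t)=z(s,0)+t\xi_s$ be a continuous family of points of $X$ with $\tau(z(s,t))=t$. Suppose that $M:X\to\mathbb R^n$ and $c>0$ satisfy, for $|t|\le1$,*

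$$\langle M(z(0,t)),\xi_0\rangle\ge c,\qquad\langle M(z(s,t)),\xi_s\rangle\le-c\quad(0<s\le s_0).\tag{4}$$

*Then* (iv) *of Theorem 2 holds for a continuous segment-valued map $S$.*

*Proof.* Choose a smooth $\sigma:\mathbb R\to[0,s_0]$ that vanishes exactly on $[0,\infty)$, and put

$$S(y):=\{z(\sigma(\tau(y)),t):|t|\le1\}.$$

The end points of $S(y)$ depend continuously on $y$, so $S$ is continuous.

If $y\in S(y)$, then $y=z(s,t)$ with $t=\tau(y)$ and $s=\sigma(t)$. If $t\ge0$, then $s=0$; take $x=z(0,-1)$, so that $y-x=(1+t)\xi_0$. If $t<0$, then $s>0$; take $x=z(s,1)$, so that $y-x=-(1-t)\xi_s$. In either case (4) gives $\langle M(x'),y-x\rangle\ge c$ for all $x'\in S(y)$. ∎

## 4. PROOF OF THEOREM 1

We use the classical method of freezing the constraint and seeking a fixed point of the solution map (see Mosco [13]). The main task is to show that this map has closed graph. Its values are non-empty by the following form of the Minty–Debrunner–Flor theorem [7], which is the case $T\equiv0$ of [15, Theorem 4(i)].

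**THEOREM A.** *Let $C$ be a non-empty compact convex subset of a real Hausdorff topological vector space. Let $M'$ be a monotone map assigning to each point of $C$ a non-empty set of linear functionals continuous on $C$. Then some $v\in C$ satisfies $f(v-x)\le0$ for all $x\in C$ and $f\in M'(x)$.*

Let $Z$ be the Banach space of continuous real affine functions on $X$ that vanish at $0$, with the supremum norm. Each of them extends uniquely to a linear functional on the real span of $X$. Let $J:F\to Z$ be given by $Jf=\operatorname{Re}\langle f,\cdot\rangle$. For $y\in X$ and $w\in Z$ define

$$\Gamma(y,w):=\{v\in S(y): f(v-x)\le w(v-x)\text{ for all }x\in S(y),\ f\in M(x)\}.$$

This set is closed and convex. It is non-empty by Theorem A, applied to $JM-w$ on $S(y)$.

*The graph of $\Gamma$ is closed.* Let $(y_\alpha,w_\alpha,v_\alpha)\to(y,w,v)$ be a net with $v_\alpha\in\Gamma(y_\alpha,w_\alpha)$. Then $v\in S(y)$, because $S$ is upper semi-continuous with closed values. Fix $x\in S(y)$, $f\in M(x)$, and $m\ge m_0$. By (a), after passing to a subnet there are $x_\alpha\in S(y_\alpha)$ with $x_\alpha\to x$ and $p_{r_m}(x_\alpha,x)\to0$. Put

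$$\xi_\alpha:=v_\alpha-x_\alpha,\qquad u_\alpha:=x_\alpha+\tfrac12\xi_\alpha,\qquad u'_\alpha:=x_\alpha+\tfrac34\xi_\alpha,$$

and choose $f_\alpha\in M(u'_\alpha)$ and $g_\alpha\in M((1-r_m)u_\alpha)$.

Since $u'_\alpha\in S(y_\alpha)$, we have $f_\alpha(\xi_\alpha)\le w_\alpha(\xi_\alpha)$. Lemma 1, applied to the pair $u_\alpha,u'_\alpha$, then gives

$$g_\alpha(\xi_\alpha)\le w_\alpha(\xi_\alpha)+4\varepsilon_m .$$

Next, $(1-r_m)u_\alpha-x=\frac12\xi_\alpha+(x_\alpha-x)-r_mu_\alpha$. Monotonicity and (b) yield

$$f(\xi_\alpha)\le g_\alpha(\xi_\alpha)+2p_{r_m}(x_\alpha,x)+2|f(x_\alpha-x)|+2\delta_m^2+2r_m\|f\| .$$

Combine the last two inequalities and pass to the limit in $\alpha$:

$$f(v-x)\le w(v-x)+4\varepsilon_m+2\delta_m^2+2r_m\|f\| .$$

Under either alternative in (d), $\delta_m\to0$. Letting $m\to\infty$ shows that $v\in\Gamma(y,w)$.

*The fixed point.* By (c), the set $W:=T(X)$ is compact. The pairing is continuous on $W\times X$ and $X$ is compact, so $J$ is continuous on $W$. Hence $K:=\overline{\operatorname{co}}\,J(W)$ is compact in $Z$.

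The map $\tilde T(y):=\overline{\operatorname{co}}\,J(T(y))$ has closed graph. Indeed, for $y'$ near $y$, the set $J(T(y'))$ lies within distance $\varepsilon$ of $\tilde T(y)$, and then so does its closed convex hull.

Thus $(y,w)\mapsto\Gamma(y,w)\times\tilde T(y)$ is a self-map of the compact convex set $X\times K$, with closed graph and non-empty convex values. By the Fan–Glicksberg theorem [8, 10] it has a fixed point $(\hat y,\hat w)$. Then $\hat y\in S(\hat y)$, and for $x\in S(\hat y)$ and $f\in M(x)$,

$$f(\hat y-x)\le\hat w(\hat y-x)\le\sup_{w\in T(\hat y)}\operatorname{Re}\langle w,\hat y-x\rangle .$$

So $\hat y$ is a Minty solution.

By [15, Lemma 4], a Minty solution $\hat y$ with $S(\hat y)$ convex solves the GBQVI whenever $M$ is lower semi-continuous along line segments. This gives the last assertion. ∎

## 5. PROOF OF THEOREM 2

We reverse the component of $M$ along the segments $[a_s,b_s]$, $s>0$, inside thin boundary layers that accumulate at $[a_0,b_0]$ without meeting it. The use of accumulating caps is suggested by the discontinuous convex functions on non-polyhedral sets of Gale, Klee, and Rockafellar [9].

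*The layers.* Choose an affine function $\tau$ with $\tau(a_0)=-10$ and $\tau(b_0)=10$, and put $e:=\nabla\tau$. Choose $s_0\in(0,1]$ so that, for $0<s\le s_0$,

$$\tau(a_s)\le-9,\qquad\tau(b_s)\ge9,\qquad\ell_s(a_0)\ge s^N,\qquad\ell_s(b_0)\ge s^N .$$

For $0\le s\le s_0$ and $|t|\le9$, let $z(s,t)=z(s,0)+t\xi_s$ be the point of $[a_s,b_s]$ at which $\tau=t$. Then $z$ is continuous and $\langle e,\xi_s\rangle=1$.

For $j\ge1$ put $s_j:=2^{-j}s_0$ and

$$\rho_j(x):=\min\{\ell_s(x):s_j\le s\le s_{j-1}\}.$$

This function is concave and $1$-Lipschitz on $\mathbb R^n$. It has the following properties.

(P1) $\rho_j\ge d$ on $X$, by (R1).

(P2) $\rho_j=0$ on $[a_s,b_s]$ for $s_j\le s\le s_{j-1}$.

(P3) $\rho_j\ge s_j^N$ on $[a_0,b_0]$ for every $j$. On any polytope in $X$ the same inequality holds for all large $j$, by (R2) applied to the vertices.

Fix $C\ge0$ with $|\langle z(s,t),\xi_s\rangle|\le C$ for all the above $s,t$, and put

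$$\kappa:=C+2,\qquad\Lambda:=2C+4,\qquad K_j:=2^j(1+\Lambda^2|e|^2\nu^2).$$

Since $I(\omega)=\infty$, the weight is unbounded near $0$. So we may choose $\theta_j>0$ with

$$\theta_j\le s_j^N,\qquad K_j\theta_j\le2^{-j},\qquad\omega(\theta_j)\ge2^j .$$

Given numbers $\gamma_j>0$, to be specified in each case below, mollify $\rho_j$ and add a constant. This produces a $C^\infty$ concave function $h_j$ with

$$|\nabla h_j|\le1,\qquad\rho_j\le h_j\le\rho_j+\gamma_j .$$

By (P1), for $x\in\operatorname{int}X$,

$$\omega(h_j(x))\le\omega(d(x)),\qquad\text{and}\qquad h_j(x)<\theta_j\ \Longrightarrow\ 1\le2^{-j}\omega(d(x)).\tag{5}$$

*Reduction.* It suffices to construct $M_0$ satisfying (i), (ii), and (4) with $c=1$, and such that $|M_0|\le C_1+C_2\,\omega(d)$ in the interior for some constants $C_1,C_2$. Indeed, $\omega(d(x))\ge\omega(\operatorname{diam}X)>0$. So a small positive multiple $M$ of $M_0$ satisfies (iii) as well, and Lemma 4 gives (iv).

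*Case 1: $I(\omega)=\infty$.* Take $A_j,G_j$ from Lemma 2(a) with $\theta=\theta_j$, and take $\gamma_j$ such that $A_j=1$ on $[0,\gamma_j]$. Define

$$B_j(x):=K_jG_j'(h_j(x))\nabla h_j(x)-\Lambda A_j(h_j(x))\,e,$$

$$M_0(x):=x+\kappa e+\sum_{j\ge1}B_j(x)\qquad(x\in X).$$

*Smoothness.* The smooth map $B_j$ vanishes where $h_j\ge\theta_j$. By (P3), only finitely many terms are non-zero on any polytope in $X$. So $M_0$ is well defined and satisfies (ii).

*Growth.* Lemma 2 and (5) give $|B_j(x)|\le2^{-j}(1+\Lambda|e|)\,\omega(d(x))$ in the interior, which yields the required bound.

*Monotonicity.* Let $x_1,\dots,x_\nu\in X$, $x_{\nu+1}=x_1$, and $Q:=\sum|x_i-x_{i+1}|^2$. Let $O_j$ be the oscillation of $A_j\circ h_j$ over these points. Since $h_j$ is concave and $G_j'\le0$,

$$G_j'(h_j(x_i))\langle\nabla h_j(x_i),x_i-x_{i+1}\rangle\ge G_j'(h_j(x_i))\big(h_j(x_i)-h_j(x_{i+1})\big).$$

By Lemma 3, the right sides add up to at least $O_j^2/\nu$. Since $\sum_i(x_i-x_{i+1})=0$, we also have

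$$\Big|\sum_iA_j(h_j(x_i))\langle e,x_i-x_{i+1}\rangle\Big|\le O_j|e|\sqrt{\nu Q}.$$

Therefore

$$\sum_i\langle B_j(x_i),x_i-x_{i+1}\rangle\ge\frac{K_j}{\nu}O_j^2-\Lambda|e|\sqrt{\nu Q}\,O_j\ge-\frac{\Lambda^2|e|^2\nu^2}{4K_j}\,Q\ge-2^{-j}\,\frac Q4 .$$

The term $x+\kappa e$ contributes $Q/2$ to the cyclic sum. Hence

$$\sum_i\langle M_0(x_i),x_i-x_{i+1}\rangle\ge Q/4 .$$

So $M_0$ is $\nu$-cyclically monotone. Taking $x_1=x$ and $x_2=\dots=x_\nu=y$ gives $\langle M_0(x)-M_0(y),x-y\rangle\ge\frac12|x-y|^2$. This proves (i).

*Verification of (4).* Let $|t|\le1$. By (P3), every $B_j$ vanishes on $[a_0,b_0]$, so $\langle M_0(z(0,t)),\xi_0\rangle\ge\kappa-C\ge1$.

Now let $s>0$. For each $j$, the function $t\mapsto K_jG_j(h_j(z(s,t)))$ is convex on $[-9,9]$, with values in $[0,2^{-j}]$. Its derivative on $[-1,1]$ is therefore at most $2^{-j}$. This derivative is the inner product of $\xi_s$ with the first term of $B_j$. All the numbers $A_j(h_j(z(s,t)))$ are non-negative, and by (P2) at least one of them equals $1$. Hence

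$$\langle M_0(z(s,t)),\xi_s\rangle\le C+\kappa+1-\Lambda=-1 .$$

*Case 2: $I_0(\omega)=\infty$.* Put $L:=\max_X|\tau|$. Take $H_j$ from Lemma 2(b) with $\theta=\theta_j$, and take $\gamma_j$ such that $(L+4)H_j(\gamma_j)\ge L+3$. Let $\psi$ be a $C^\infty$ convex function with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Define

$$u_j:=(L+4)\,H_j\circ h_j-L-1-\tau,$$

$$M_0(x):=x+\kappa e+2\Lambda\sum_{j\ge1}\psi'(u_j(x))\nabla u_j(x)\qquad(x\in X).$$

At a point of $X$ where $h_j\ge\theta_j$ we have $u_j\le-1$, so the $j$th term vanishes. Thus (ii) follows from (P3), as does the first inequality in (4).

Each $\psi\circ u_j$ is convex. Hence $M_0$ is cyclically monotone and strongly monotone. By Lemma 2 and (5),

$$\psi'(u_j)\,|\nabla u_j|\le2^{-j}(L+4+|e|)\,\omega(d)$$

in the interior, which gives the growth bound.

Finally, let $s>0$ and write $u_j(z(s,t))=P_j(t)-1-t$. The function $P_j$ is convex and at most $4$ on $[-9,9]$. If $|t|\le1$ and $u_j(z(s,t))>0$, then $P_j(t)>0$, and so

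$$P_j'(t)\le\frac{P_j(9)-P_j(t)}{9-t}\le\frac12 .$$

Thus $\langle\nabla u_j,\xi_s\rangle\le-1/2$ in every non-zero term of the sum. If $s_j\le s\le s_{j-1}$, then $P_j\ge3$ by (P2), so $\psi'(u_j(z(s,t)))=1$ for $|t|\le1$. Consequently

$$\langle M_0(z(s,t)),\xi_s\rangle\le C+\kappa-\Lambda\le-1 .$$

This is the second inequality in (4), and the theorem is proved. ∎

## 6. CONSEQUENCES OF THEOREM 1

The case of a constant weight already contains the second main theorem of [15].

**THEOREM 3** (Shih and Tan [15, Theorem 2]). *Let $X$ be a non-empty compact convex set in a locally convex Hausdorff space $E$. Suppose each $f\in F$ is continuous on $X$, and give $F$ the topology of uniform convergence on compact subsets of $E$. If $S$ is continuous with closed convex values, $M$ is monotone and lower semi-continuous, and $T$ is upper semi-continuous with compact values, then the GBQVI has a solution.*

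*Proof.* The pairing is continuous on $F\times X$. Let $x,y\in X$ and $f,g\in M(y)$. By lower semi-continuity there are $f_t\in M(y+t(x-y))$ with $\|f_t-f\|\to0$ as $t\downarrow0$. Monotonicity gives $\operatorname{Re}\langle f_t-g,x-y\rangle\ge0$, and hence $\operatorname{Re}\langle f-g,x-y\rangle\ge0$. By symmetry, $\|f-g\|=0$. (This is the usual single-valuedness argument; cf. Kenderov [12].)

In the notation of Section 4, $JM$ is therefore a single-valued continuous map from $X$ to $Z$. Its range is compact, hence bounded and equicontinuous. Theorem 1 applies with a constant weight. ∎

Next let $X$ be a subset of a Banach space. As in [11], $S:X\to2^X$ is *weakly Mosco-continuous* if, whenever $y_k\to y$ weakly in $X$, every point of $S(y)$ is a norm limit of points $x_k\in S(y_k)$, and every weak subsequential limit of points $x_k\in S(y_k)$ lies in $S(y)$.

**THEOREM 4.** *Let $X$ be a bounded closed convex set with non-empty interior in a real reflexive Banach space $E$. Let $S:X\to2^X$ be weakly Mosco-continuous with closed convex values. Let $T:X\to2^{E'}$ be weak-to-norm upper semi-continuous with norm-compact values. Let $M:X\to2^{E'}$ be monotone and lower semi-continuous along line segments, and suppose that*

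$$|f|_{E'}\le\omega(\operatorname{dist}(x,\partial X))\qquad(x\in\operatorname{int}X,\ f\in M(x))\tag{6}$$

*for a weight $\omega$ satisfying* (d) *of Theorem 1. Then the GBQVI has a solution.*

*Proof.* Give $E$ its weak topology and $F=E'$ its norm topology. Then $X$ is compact and the pairing is continuous on $F\times X$.

Let $X$ contain the ball with center $q$ and radius $\rho$. Points of $X_r$ are at distance at least $\rho r$ from $\partial X$. So (b) and (d) hold for the weight $r\mapsto(\operatorname{diam}X)\,\omega(\rho r)$, and

$$p_r(x,x')\le\omega(\rho r)\,|x-x'|.$$

By the Eberlein–Šmulian theorem, every point in the weak closure of a subset of $X$, or of $X\times X$, is the weak limit of a sequence from that subset. Weak Mosco continuity therefore implies that $S$ has weakly closed graph and is weak-to-norm lower semi-continuous. This gives (a), and Theorem 1 applies. ∎

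For monotone operators on such sets, Theorem 4 replaces the boundedness required in [11, Theorem 4.4] by (6). No bound is imposed on the values of $M$ at boundary points, although the sets $S(y)$ may lie entirely in the boundary.

In infinite dimensions, (a) cannot be replaced by continuity of $S$ alone. Let $X$ be the unit ball of $\ell^2$ with the weak topology, with orthonormal basis $e_0,e_1,\dots$. Let $a(s)$ run through the points $a(1/j)=e_j$, $j\ge1$, along quarter circles, and let $a(0)=0$. Put

$$M(x)=x,\qquad T\equiv0,\qquad S(y)=[a(s(y)),e_0],\qquad s(y)=\tfrac12\max\{0,\tfrac12-\langle y,e_0\rangle\}.$$

Then $S$ is continuous, and a solution $y$ would be the point of least norm in $S(y)$. If $s(y)=0$, that point is $0$, whence $s(y)>0$. If $s(y)>0$, it is the midpoint of $S(y)$, whence $s(y)=0$.

## 7. CONSEQUENCES OF THEOREM 2

Let $X\subset\mathbb R^n$ be a convex body and let $F=\mathbb R^n$. Call $(S,M,T)$ *$\omega$-admissible* if $S$ is continuous with closed convex values, $T$ is upper semi-continuous with compact values, and $M$ is lower semi-continuous along line segments and satisfies (6).

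**THEOREM 5.** *Let $X$ be a convex body with a curved ruling, let $\omega$ be a weight, and let $\nu\ge2$.*

(i) *The GBQVI is solvable for every $\omega$-admissible triple with $\nu$-cyclically monotone $M$ if and only if $\int_0^1\sqrt{\omega(r)/r}\,dr<\infty$.*

(ii) *It is solvable for every $\omega$-admissible triple with cyclically monotone $M$ if and only if $\int_0^1\omega(r)\,dr<\infty$.*

*Proof.* In $\mathbb R^n$, a continuous closed-valued map into $X$ is Mosco-continuous. Sufficiency thus follows from Theorem 4, and necessity from Theorem 2. ∎

If $\omega(r)=r^{-1}(\log(1/r))^{-\lambda}$ for small $r$, the two conditions read $\lambda>2$ and $\lambda>1$. For $1<\lambda\le2$, cyclic monotonicity therefore guarantees a solution on these bodies, while cyclic monotonicity of any fixed finite order does not.

Theorem 5 applies, in particular, to two standard families of sets.

(1) *The product of a Euclidean ball of dimension at least $2$ with a convex body of positive dimension.* Use the ruling of Section 2, replacing $\pm1$ by two distinct points of the second factor. Thus both integral conditions are sharp in every dimension $n\ge3$.

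(2) *The real positive semi-definite $m\times m$ matrices of trace one, $m\ge3$,* regarded as a body in their affine hull. Put $v_s:=(1,s,\dots,s^{m-1})$, and let $\ell_s$ be the function $x\mapsto v_s^{\top}xv_s$, normalized to have unit gradient. Let $a_s$ and $b_s$ be the orthogonal projections onto the lines spanned by $e_2-se_1$ and $e_3-se_2$. Both vectors are orthogonal to $v_s$, so (R1) holds. For each $x\in X$, the polynomial $s\mapsto|x^{1/2}v_s|^2$ is non-negative, non-zero, and of degree at most $2m-2$. So (R2) holds with $N=2m-1$.

In both families the ruling is smooth. Replacing $\sigma$ in Lemma 4 by a small positive multiple, we may arrange that the end points of $S(y)$ are $C^\infty$ functions of $y$ with arbitrarily small Lipschitz constant. The counterexample is then an arbitrarily small smooth perturbation of the constraint in a uniquely solvable, strongly monotone variational inequality. Even for such data, the openness of $\Sigma$ in [15, Theorem 1] cannot be omitted, and the lower semi-continuity of $M$ in [15, Theorem 2] cannot be restricted to line segments or to polytopes.
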